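# On Linear Stochastic Equations without Stability: A Sharp Sample Threshold for the Polyak-Ruppert Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy observations of a $d$-dimensional linear system $\bar A\theta=\bar b$ are needed before the Polyak-Ruppert covariance describes the attainable error. The answer depends on one number: the spectral radius $\rho$ of the operator that produces the step-size correction in the central limit theorem for linear stochastic approximation. We construct a tuning-free estimator that, once $T\gtrsim\rho\log d$, equals the efficient linear statistic plus a remainder of order $1/T$ that is controlled in every direction. We assume only that $\bar A$ is invertible and that the observations are i.i.d. with finite second moments. No stability, contraction, tail condition or condition number enters the guarantee. The threshold $\rho\log d$ cannot be improved in general by any estimator. On every instance with nondegenerate noise, the estimator also matches the best oracle-tuned linear stochastic approximation scheme, up to a factor $O(\log d)$ in sample size. Applications include $\ell_\infty$-bounds without contraction, policy evaluation with a threshold set by the expected number of visits to a state, and quadratic games in which the plug-in estimator needs polynomially more data.

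## 1 Introduction

Regression, policy evaluation, instrumental variables and quadratic games all ask for the solution of a linear system $\bar A\theta=\bar b$ whose coefficients are seen only through noisy copies $(A_t,b_t)$. As the sample size $T$ grows, the optimal error covariance is $\Gamma/T$, where $\Gamma$ is the matrix that Polyak-Ruppert averaging attains on stable systems [22, 24]. A non-asymptotic theory has to say when this description starts to hold.

Two kinds of answer are available. The first analyzes stochastic approximation (SA). Mou, Li, Wainwright, Bartlett and Jordan [20] proved directional bounds whose leading term is $\Gamma$ plus a step-size correction, provided that the eigenvalues of $\bar A$ have positive real parts. They also obtained a $1/T$ mean-squared rate, with a suboptimal constant, when eigenvalues lie on the imaginary axis. The second kind analyzes the plug-in estimator and its bias corrections, and requires an estimate of $\bar A$ that is accurate in operator norm.

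Neither requirement is intrinsic. Multiplying the equations by a known invertible matrix changes the spectrum but not the information in the data. Moreover, there are solvable problems in which the sample mean is a poor estimate of $\bar A$ in every operator norm (Example 3).

This paper removes both requirements. The correction term in [20] comes from a linear map $\mathcal K$ on covariance matrices, and we show that its spectral radius $\rho$ governs the sample size. There are three contributions.

First, we construct a single estimator that has the efficient first-order expansion as soon as $T\gtrsim\rho\log d$, for every law with finite second moments and invertible mean (Theorem 1). Second, we prove two converses. On each instance, every linear SA scheme needs $T>\rho/2$ and incurs the same type of corrected covariance as our estimator, even with matrix gains chosen by an oracle (Theorem 2). In the worst case, no estimator of any kind avoids the factor $\log d$ (Theorem 3). Third, we bound $\rho$ in several models, which gives new guarantees for each of them.

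**Technical overview.** If $\bar A$ were known, we could expand the inverse in a Neumann series and form the $j$-th term from $j$ independent batches of data. Products of independent factors are controlled by $\mathcal K$ alone, and after $k\asymp\log d$ factors they are polynomially small in $d$. Products that repeat a batch, as in the plug-in estimator, admit no such control. The difficulty is that this oracle series is centered at the unknown $\bar A$, and we have no pilot estimate to center it at.

We use instead an identity satisfied by the series. Let $x_S$ be the series computed from a set $S$ of $k$ batches. For a set $W$ of $k+1$ batches, evaluate the residual of batch $i$ at $x_{W\setminus i}$ and average over $i\in W$. The result telescopes to products of $k+1$ independent factors, so it is almost zero.

These leave-one-out equations involve only the data. They are overdetermined, however, and the norm in which their residual is small is unknown. We turn them into a square system of Newton-Schulz type. A value iteration on quadratic forms, which forgets the norm it starts from, then selects the correct root.

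### 1.1 Related work

Finite-sample bounds for averaged linear SA appear in [13, 20]. Durmus et al. [8] sharpened the remainder terms for stable systems with bounded matrix noise. Mou et al. [19] obtained instance-dependent bounds in Banach spaces by variance reduction, assuming one-step or multi-step contraction.

Invertibility is known to suffice for the plug-in estimator when matrix concentration is available; see [21, 1] for off-policy evaluation. Such concentration requires control of both $\mathbb E[\Xi^\top\Xi]$ and $\mathbb E[\Xi\Xi^\top]$ in a common norm, where $\Xi=A_t-\bar A$. It also requires a tail bound [26] or truncation in that norm [18]. We need one of the two variances, in a norm that the estimator does not know.

The closest methods are higher-order bias corrections. Robins et al. [23], Koltchinskii and Li [11], and Chang and Kuchibhotla [6] estimate a Taylor expansion around a pilot by U-statistics or sample splitting. The last paper treats functionals of precision matrices. Liu and Li [16] expand the inverse of a sample Gram matrix, and Lin et al. [15] show that the jackknife succeeds for regular $Z$-estimators when $T\gg d^{3/2}$. These analyses rely on a preliminary estimate that is accurate in norm. To our knowledge, no earlier estimator is guaranteed to succeed under a bound on $\rho$ alone.

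Several of our ingredients are classical. Unbiased estimation of matrix polynomials from distinct samples is used in [23, 12]. Leave-one-out moment conditions underlie jackknife instrumental variables [2], and the iteration $M\mapsto2M-MAM$ is due to Schulz [25]. Our recursion on quadratic forms is a value iteration of the kind used in linear-quadratic control. Theorem 2 is akin to the uncertainty threshold principle [3], and Theorem 3 uses moment-matching priors as in [5].

## 2 Background and problem formulation

### 2.1 Linear stochastic equations

We observe pairs $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$, for $t=1,\dots,T$, with mean $(\bar A,\bar b)$. The following assumption is in force throughout.

**Assumption 1.** *The pairs are i.i.d., their entries have finite second moments, and $\bar A$ is invertible.*

The matrix $A_t$ and the vector $b_t$ may depend on each other. Let $\theta^*=\bar A^{-1}\bar b$, and define
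$$X_t=\bar A^{-1}(A_t-\bar A),\qquad w_t=\bar A^{-1}(b_t-A_t\theta^*),\qquad \Gamma=\mathbb E[w_tw_t^\top].\tag{1}$$
Thus $\Gamma=\bar A^{-1}\Sigma^*\bar A^{-\top}$ is the Polyak-Ruppert covariance, where $\Sigma^*=\operatorname{cov}(b_t-A_t\theta^*)$. The efficient linear statistic $\bar w_T=T^{-1}\sum_tw_t$ has covariance $\Gamma/T$.

The *correction operator* and its adjoint act on symmetric matrices by
$$\mathcal K(\Lambda)=\mathbb E[X_t\Lambda X_t^\top],\qquad \mathcal K^*(Q)=\mathbb E[X_t^\top QX_t].\tag{2}$$
Let $\rho$ be their spectral radius. Invertible changes of basis in the equations or the unknowns conjugate $X_t$ by a fixed matrix, so they leave $\rho$ unchanged. For $\lambda>\rho$, the *corrected covariance* is
$$\Gamma_\lambda=\sum_{j\ge0}\lambda^{-j}\mathcal K^j(\Gamma),\qquad\text{so that}\qquad\Gamma_\lambda=\Gamma+\mathcal K(\Gamma_\lambda/\lambda).\tag{3}$$
It decreases to $\Gamma$ as $\lambda\to\infty$. For comparison, the limiting covariance in [20, Theorem 1] is $\Gamma+\mathcal K(\Lambda^*_\eta)$, where $\Lambda^*_\eta$ is the stationary covariance of the iterates at step size $\eta$.

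Write $\|h\|_Q^2=h^\top Qh$. The following standard Lyapunov lemma, proved in Appendix A, shows that $\rho$ is the relative noise variance in the most favorable Euclidean norm.

**Lemma 1.** *(a) If $Q\succ0$ and $\mathcal K^*(Q)\preceq\lambda_0Q$ with $\lambda_0>0$, then $\rho\le\lambda_0$ and $\operatorname{tr}(Q\Gamma_{2\lambda_0})\le2\operatorname{tr}(Q\Gamma)$.*

*(b) If $\lambda>\rho$ and $H\succ0$, then some $Q\succeq H$ satisfies $\mathcal K^*(Q)\preceq\lambda Q$ and $\operatorname{tr}(Q\Gamma)=\operatorname{tr}(H\Gamma_\lambda)$.*

### 2.2 Some motivating examples

**Example 1 (The second-moment model).** The basic condition on the matrix noise in [20] is
$$\mathbb E\|(A_t-\bar A)u\|_2^2\le v_A^2\|u\|_2^2\qquad\text{for all }u.\tag{4}$$
It does not make the plug-in estimator work. Let $q=d-1$ and $g_t\sim\mathcal N(0,I_q)$, and take
$$A_t=\begin{bmatrix}1&g_t^\top\\ g_t/\sqrt q&I_q\end{bmatrix},\qquad b_t=e_1 .$$
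Then $\bar A=I$, $v_A=1$ and $\theta^*=e_1$. The first coordinate of the plug-in solution is $(1-\|\bar g_T\|_2^2/\sqrt q)^{-1}$. It tends to zero in probability when $T=o(\sqrt d)$. ♣

**Example 2 (Policy evaluation).** Consider a Markov reward process on $d$ states with transition matrix $P$ and discount $\gamma<1$. Each round gives a reward $R_{t,s}$ and a next state $s_t^+\sim P_{s,\cdot}$ for every state $s$, independently across states. Here $b_t=R_t$ and $A_t=I-\gamma Z_t$, where row $s$ of $Z_t$ is the indicator of $s_t^+$. The solution $\theta^*$ is the value function. ♣

**Example 3 (A minimax game with many instruments).** The game $\min_{x\in\mathbb R}\max_{y\in\mathbb R^q}\{y^\top(\pi x-\beta\pi)-\|y\|_2^2/2\}$ has solution $(\beta,0)$. Suppose that we observe $\pi_t=\pi+g_t$ and $\nu_t=\beta\pi+g_t'$, with independent standard Gaussian noise vectors. The first-order conditions give
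$$A_t=\begin{bmatrix}0&\pi_t^\top\\-\pi_t&I_q\end{bmatrix},\qquad b_t=\begin{bmatrix}0\\-\nu_t\end{bmatrix}.\tag{5}$$
The plug-in estimate of $\beta$ is two-stage least squares, $\hat\pi^\top\hat\nu/\|\hat\pi\|_2^2$.

Let $\mu=\|\pi\|_2>0$. If $q\to\infty$ and $T\mu^2=o(q)$, this estimate tends to zero for every fixed $\beta$. The sample mean $\bar X_T$ has rank at most two, and $\det(I+\bar X_T)=\|\hat\pi\|_2^2/\mu^2$. Its spectral radius is therefore at least $\|\hat\pi\|_2/\mu-1$, which diverges. So $\bar X_T$ is large in every operator norm. ♣

## 3 Main results and their consequences

### 3.1 The estimator

Set
$$p=d+1,\qquad k=\lceil\log_2p\rceil+1,\qquad m=3k+1,\qquad D=64^k.$$
We take $T=mn$ for an integer $n\ge1$, discarding fewer than $m$ observations if necessary. Split the data into $m$ batches of size $n$, with means $(\hat A_i,\hat b_i)$, and put
$$B_i=\begin{bmatrix}\hat A_i&-\hat b_i\\0&1\end{bmatrix},\qquad \bar B=\mathbb EB_i .$$
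The vector $x^*=(\theta^*,1)$ solves $\bar Bx^*=e_p$.

The letters $S$, $W$ and $V$ denote subsets of $[m]$ of sizes $k$, $k+1$ and $2k+1$. Let $\mathcal P$ be the set of disjoint pairs $(S,W)$. There are at most $2^{m-1}=8^k$ subsets of any one size, so $|\mathcal P|\le D$. We need the following weights, constructed in Appendix A.

**Lemma 2.** *There are unique numbers $\alpha(S_0,V)$ such that*
$$\sum_{V\supset S}\alpha(S_0,V)=\mathbf 1\{S=S_0\}\qquad\text{for all }S,S_0,\tag{6}$$
*and they satisfy $|\alpha(S_0,V)|\le1$.*

Given vectors $y$ and $(x_S)$ in $\mathbb R^p$, define the leave-one-out residuals
$$r_W=y-\frac1{k+1}\sum_{i\in W}B_i\,x_{W\setminus i}.\tag{7}$$
Start from $J_S^0(y,z)=\|y\|_2^2+\|z\|_2^2$ and define
$$J_{S_0}^{\ell+1}(y,z)=\min\Big\{\sum_SJ_S^\ell(y,x_S)+D^4\sum_{(S,W)\in\mathcal P}J_S^\ell(r_W,x_{S,W})\Big\},\tag{8a}$$
where the minimum is over all vectors $x_S,x_{S,W}\in\mathbb R^p$ satisfying
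$$x_{S_0}+\sum_{(S,W)\in\mathcal P}\alpha(S_0,S\cup W)\,x_{S,W}=z.\tag{8b}$$
One can read $J_S^\ell(y,z)$ as a score for $z$ as a solution of $\bar Bz=y$. A step proposes solutions $x_S$, proposes corrections $x_{S,W}$ for their residuals, and combines the two.

By induction, the objective in (8a) is a positive definite quadratic form in $y$ and the vectors $x$. The map from these variables to $(y,z)$ is linear and onto. Hence every $J_S^\ell$ is a positive definite quadratic form, and $M_S^\ell y=\arg\min_zJ_S^\ell(y,z)$ defines a matrix $M_S^\ell$.

The estimator $\hat\theta_T$ consists of the first $d$ coordinates of
$$\lim_{\ell\to\infty}\binom mk^{-1}\sum_SM_S^\ell e_p ,$$
and is zero if the limit does not exist. It is a function of the data alone.

### 3.2 A non-asymptotic guarantee

**Theorem 1.** *There is a universal constant $c_0\ge100$ with the following property. Under Assumption 1, let $\lambda>\rho$ and suppose that*
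$$T\ge c_0\,\lambda\log(2d).\tag{9}$$
*Then there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\lambda/T$ such that*
$$\hat\theta_T-\theta^*=\bar w_T+\Delta_T,\qquad\text{where}\qquad\mathbb E\big[\Delta_T\Delta_T^\top\mathbf 1_\Omega\big]\preceq\frac{8\lambda}{T}\cdot\frac{\Gamma_\lambda}{T}.\tag{10}$$

**Remarks.** Minkowski's inequality in each direction gives
$$\mathbb E\big[(\hat\theta_T-\theta^*)(\hat\theta_T-\theta^*)^\top\mathbf 1_\Omega\big]\preceq\Big(1+\sqrt{8\lambda/T}\Big)^2\frac{\Gamma_\lambda}T\preceq\frac{2\Gamma_\lambda}T.\tag{11}$$
The parameter $\lambda$ appears only in the analysis, so it can be chosen separately for each problem and direction.

The leading term in (10) has covariance exactly $\Gamma/T$. Consider a sequence of problems satisfying (9), along which $\lambda\,v^\top\Gamma_\lambda v=o(T\,v^\top\Gamma v)$. Any central limit theorem for $v^\top\bar w_T$ then transfers to $v^\top(\hat\theta_T-\theta^*)$.

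Each step of (8) is a Schur complement computation of size polynomial in $d$. On $\Omega$, the iteration converges geometrically with ratio $2/D$ (Lemma 3). Conditioning affects only the number of steps, and only through its logarithm.

The usual median device gives sub-Gaussian deviations without any tail assumption. Below, $c$ and $c_1$ denote universal constants, and $c$ may change between occurrences.

**Corollary 1.** *Let $\delta\in(0,1/2)$, $\lambda>\rho$, $\lambda\ge1$ and $T\ge c_1\lambda\log(2d)\log(1/\delta)$. Run the estimator on $\lceil8\log(1/\delta)\rceil$ disjoint groups of equal size. For a fixed vector $v$, let $\hat\psi$ be the median of the resulting estimates of $v^\top\theta^*$. With probability at least $1-\delta$,*
$$|\hat\psi-v^\top\theta^*|\le c\sqrt{\frac{v^\top\Gamma_\lambda v\,\log(1/\delta)}T}.$$

*Proof.* Let $T'$ be the group size, rounded down to a multiple of $m$. For large $c_1$, it satisfies (9) and $T'\gtrsim T/\log(1/\delta)$. By (11) and Markov's inequality, a group errs by more than $4\sqrt{v^\top\Gamma_\lambda v/T'}$ with probability at most $1/8+\lambda/T'\le1/4$. By Hoeffding's inequality, the probability that at least half the groups do so is at most $\delta$. ∎

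We write $\tilde\theta_T$ for the coordinatewise median, computed with $\delta/d$ in place of $\delta$.

### 3.3 Lower bounds

#### 3.3.1 A bound for stochastic approximation on every instance

A *linear SA scheme* is a recursion
$$\theta_t=\theta_0-\sum_{s=1}^tF_{t,s}(A_s\theta_{s-1}-b_s),\qquad t=1,\dots,T,\tag{12}$$
with output $\theta_T$. The gains $F_{t,s}$ are deterministic matrices and may depend on the law of the data, including $\bar A$. The class contains all deterministic choices of step size, preconditioning, momentum and averaging that evaluate one residual per observation.

To prevent a scheme from starting at the answer, we let $\theta_0-\theta^*$ be independent of the data, with mean zero and covariance $\Lambda_0\succ0$. Write $\Lambda_t=\mathbb E[(\theta_t-\theta^*)(\theta_t-\theta^*)^\top]$.

**Theorem 2.** *Suppose that $\Gamma\succ0$. If a linear SA scheme achieves $\Lambda_T\preceq\Lambda_0/2$, then*
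$$2T>\rho\qquad\text{and}\qquad\Lambda_T\succeq\frac{\Gamma_{2T}}{2T}.$$

Now apply (11) with $\lambda=2T$. With $O(T\log(2d))$ observations, our estimator has second moment at most $\Lambda_T$ on $\Omega$, in all directions at once. It therefore competes with every such scheme without knowing anything about the instance.

#### 3.3.2 A bound for all estimators

**Theorem 3.** *There is a universal constant $c>0$ such that the following holds for $d\ge2^{18}$ and $\lambda>0$. For $a\in[1,2]^d$, let*
$$A_t=\operatorname{diag}\big(a+\sqrt{\lambda/2}\,g_t\big),\qquad b_t=\mathbf 1,\qquad g_t\sim\mathcal N(0,I_d).$$
*Each of these problems has $\rho\le\lambda/2$ and $\Gamma_\lambda\preceq\lambda I$. Let $v=\mathbf 1/\sqrt d$. If $T\le c\lambda\log d$, then every estimator $\hat\psi$ satisfies*
$$\sup_a\ \mathbb P_a\big(|\hat\psi-v^\top\theta^*|\ge d^{1/4}/32\big)\ge1/4 .$$

For $T\ge\lambda$, a bound of the form (11) would make this error of order at most one. Condition (9) is therefore sharp up to the value of $c_0$, even for well-conditioned positive definite systems with Gaussian noise.

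## 4 Applications

Each result below comes from a bound on $\mathcal K$. The calculations are in Appendix B.

### 4.1 Euclidean and $\ell_\infty$-bounds without stability

**Corollary 2.** *Assume (4) with $v_A>0$, and let $\lambda_0=v_A^2/\sigma_{\min}(\bar A)^2$. If $T\ge2c_0\lambda_0\log(2d)$, then there is an event $\Omega$ of probability at least $1-2\lambda_0/T$ such that*
$$\mathbb E\big[\|\hat\theta_T-\theta^*\|_2^2\mathbf 1_\Omega\big]\le\Big(1+6\sqrt{\tfrac{\lambda_0}T}\Big)^2\frac{\operatorname{tr}\Gamma}T,\qquad \mathbb E\big[\|\bar A\hat\theta_T-\bar b\|_2^2\mathbf 1_\Omega\big]\le\Big(1+6\sqrt{\tfrac{\lambda_0}T}\Big)^2\frac{\operatorname{tr}\Sigma^*}T.$$

The critical-case bound of [20, Theorem 4] requires a diagonalizable matrix with spectrum in the closed right half-plane. It also depends on the initial distance and on the conditioning of the eigenvectors. Past the stated sample size, Corollary 2 removes all of these features and has leading constant one. In Example 1 it needs $O(\log d)$ observations, whereas the plug-in estimator needs order $\sqrt d$.

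**Corollary 3.** *Suppose that $\mathbb E\|\bar A^{-1}A_t\|_{\infty\to\infty}^2\le\kappa^2$ and $T\ge c\kappa^2\log(2d)\log(2d/\delta)$. With probability at least $1-\delta$,*
$$\|\tilde\theta_T-\theta^*\|_\infty\le c\sqrt{\frac{\max_j\Gamma_{jj}\,\log(2d/\delta)}T}.$$

This bound has the form of the leading term in [20, Theorem 3]. It needs no contraction assumption, no correction to the covariance and no additional terms.

### 4.2 Policy evaluation

In Example 2, let $G=(I-\gamma P)^{-1}$ and $g_*=\max_sG_{ss}$. Thus $g_*$ is the largest expected discounted number of visits to the starting state. Let $\sigma^2$ be the vector with entries $\sigma_s^2=\operatorname{var}(R_{t,s}+\gamma\theta^*_{s_t^+})$.

**Corollary 4.** *We have $\rho\le2g_*$. Let $\iota=\log(2d/\delta)$ and $T\ge c\,g_*\iota^2$. With probability at least $1-\delta$, for all states $s$,*
$$|\tilde\theta_{T,s}-\theta_s^*|\le c\sqrt{\frac{\Gamma_{ss}\,\iota}T}+c\,\frac{g_*\,\iota^{3/2}\sqrt{(G\sigma^2)_s}}T.$$

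Up to logarithms, the instance-dependent guarantees of [10] and [14] begin at $T\asymp(1-\gamma)^{-2}$ and $T\asymp(1-\gamma)^{-1}$, respectively. We always have $g_*\le(1-\gamma)^{-1}$, and the gap can be arbitrarily large. For the simple random walk on a three-dimensional torus with $d$ states and $1-\gamma=1/d$, the bound $P^t_{ss}\lesssim t^{-3/2}+1/d$ gives $g_*=O(1)$.

### 4.3 Minimax games

**Corollary 5.** *In Example 3, $\rho\le8\sqrt q/\mu^2$. If $T\mu^2\ge16c_0\sqrt q\log(2d)$, then there is an event $\Omega$ of probability at least $1-16\sqrt q/(T\mu^2)$ such that*
$$\mathbb E\big[(\hat\theta_{T,1}-\beta)^2\mathbf 1_\Omega\big]\le c(1+\beta^2)\Big(\frac1{T\mu^2}+\frac q{(T\mu^2)^2}\Big).$$

The condition $T\mu^2\gg\sqrt q$ is the known boundary for consistency with many weak instruments [7, 17], and it is attained by estimators designed for that model. Our general estimator reaches it up to a logarithm without being told the block structure. The plug-in estimator requires $T\mu^2\gtrsim q$.

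## 5 Proofs

**Summary of notation.** In Sections 5.1–5.3, $\|\cdot\|$ denotes a norm on $\mathbb R^p$ that comes from an inner product, and also the induced operator norm. For a family $N=(N_S)$ of matrices, $\|N\|=\max_S\|N_S\|$. With $S_0$ fixed, $\sum\alpha\,(\cdots)$ abbreviates $\sum_{(S,W)\in\mathcal P}\alpha(S_0,S\cup W)(\cdots)$.

### 5.1 Preliminaries

This subsection is deterministic. We write $B_i=I+Y_i$, since the proof of Theorem 1 will reduce to the case $\bar B=I$.

#### 5.1.1 Telescope identity

Define the right and left residuals of a family $N$ by
$$R_W(N)=I-\frac1{k+1}\sum_{i\in W}B_iN_{W\setminus i},\qquad L_W(N)=I-\frac1{k+1}\sum_{i\in W}N_{W\setminus i}B_i.$$
For $E\subset[m]$ and $j\le|E|$, let $U_j(E)$ be the average of $Y_{i_1}\cdots Y_{i_j}$ over ordered tuples of distinct elements of $E$, with $U_0=I$. The oracle series is
$$N_S^0=\sum_{j=0}^k(-1)^jU_j(S).$$
Fix $j\le k$ and average over $i\in W$. The average of $U_j(W\setminus i)$ is $U_j(W)$. The averages of $Y_iU_j(W\setminus i)$ and of $U_j(W\setminus i)Y_i$ both equal $U_{j+1}(W)$. The alternating sum therefore telescopes, and
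$$R_W(N^0)=L_W(N^0)=(-1)^{k+1}U_{k+1}(W).\tag{13}$$

#### 5.1.2 Properties of the recursion

The next lemma says that the recursion finds the oracle series whenever (13) is small in some norm.

**Lemma 3.** *Suppose that*
$$\max_i\|B_i\|\le D,\qquad\|N^0\|\le D,\qquad u:=\max_W\|U_{k+1}(W)\|\le D^{-7}.\tag{14}$$
*Then there is a family $N$ with the following properties.*

*(a) $\|N-N^0\|\le2D^2u$, and each $N_S-N_S^0$ is a linear combination of nonempty products of the $Y_i$.*

*(b) Start (8) from any quadratic forms satisfying $\kappa_-(\|y\|^2+\|z\|^2)\le J_S^0(y,z)\le\kappa_+(\|y\|^2+\|z\|^2)$ with $\kappa_->0$. Then*
$$\|M^\ell-N\|\le5D^2\sqrt{\kappa_+/\kappa_-}\,(2/D)^\ell.$$

The proof is in Section 5.3.

### 5.2 Proof of Theorem 1

Let $\varepsilon^2=2\lambda/n=2m\lambda/T$. Since $m\lesssim\log(2d)$, we can choose $c_0$ so that (9) implies $\varepsilon\le2^{-96}$. As $k\ge2$, this gives
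$$D^{16}\varepsilon^{2k-2}\le1\qquad\text{and}\qquad n\ge\lambda.\tag{15}$$

**Step 1: Normalization.** The forms $(y,z)\mapsto J_S^\ell(\bar By,z)$ obey (8) with $\bar B^{-1}B_i$ in place of $B_i$, from a different positive definite starting form. Their minimizers are given by the matrices $M_S^\ell\bar B$. We apply Section 5.1 to this recursion, with $Y_i=\bar B^{-1}B_i-I$.

The $Y_i$ are independent and centered. If $\hat X_i$ and $\hat w_i$ are the means of $X_t$ and $w_t$ over batch $i$, then
$$Y_i(s\theta^*+h,\ s)=(\hat X_ih-s\hat w_i,\ 0)\qquad\text{for }h\in\mathbb R^d,\ s\in\mathbb R.\tag{16}$$

Let $\mathcal V$ be the range of $\Gamma_\lambda$. For $v\perp\mathcal V$, equation (3) gives
$$0=\mathbb E(v^\top w_t)^2+\lambda^{-1}\mathbb E\|\Gamma_\lambda^{1/2}X_t^\top v\|_2^2 .$$
Hence $w_t\in\mathcal V$ and $X_t\mathcal V\subset\mathcal V$ almost surely. By (16), every nonempty product of the $Y_i$ maps $x^*$ into $\mathcal V\times\{0\}$.

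**Step 2: Choice of norm.** Let $H$ be the pseudoinverse of $\Gamma_\lambda$ plus the orthogonal projection onto $\mathcal V^\perp$. Then $H\succ0$ and $\operatorname{tr}(H\Gamma_\lambda)\le d$. Lemma 1(b) provides $Q\succeq H$ with $\mathcal K^*(Q)\preceq\lambda Q$ and $\operatorname{tr}(Q\Gamma)\le d$. By the Cauchy-Schwarz inequality,
$$hh^\top\preceq\|h\|_H^2\,\Gamma_\lambda\preceq\|h\|_Q^2\,\Gamma_\lambda\qquad\text{for }h\in\mathcal V.\tag{17}$$
Give $\mathbb R^p$ the norm
$$\|(s\theta^*+h,\ s)\|^2=\|h\|_Q^2+s^2d/\lambda .$$
For $x=(s\theta^*+h,s)$, equation (16) yields
$$\mathbb E\|Y_ix\|^2\le\frac2n\big(\lambda\|h\|_Q^2+s^2d\big)=\varepsilon^2\|x\|^2.$$
For distinct indices, successive conditioning gives $\mathbb E\|Y_{i_1}\cdots Y_{i_j}x\|^2\le\varepsilon^{2j}\|x\|^2$. Summing over an orthonormal basis and using Jensen's inequality, we obtain
$$\mathbb E\|U_j(E)\|^2\le p\,\varepsilon^{2j}.\tag{18}$$

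**Step 3: The good event.** Let $\Omega$ be the event that (14) holds for the normalized matrices. Since $8^kp\le16^k\le D$, the bound (18) gives
$$\mathbb E\|Y_i\|^2\le p\varepsilon^2,\qquad\mathbb E\|N_S^0-I\|^2\le4p\varepsilon^2,\qquad\mathbb Eu^2\le D\varepsilon^{2k+2}.$$
Apply Markov's inequality at level $D/2$ to the first two norms and at level $D^{-7}$ to $u$. A union bound and (15) give
$$\mathbb P(\Omega^c)\le\frac{20\cdot16^k\varepsilon^2}{D^2}+D^{15}\varepsilon^{2k+2}\le\frac{3\varepsilon^2}D=\frac{6m}D\cdot\frac\lambda T\le\frac\lambda T.$$

On $\Omega$, Lemma 3 shows that $M_S^\ell e_p=M_S^\ell\bar Bx^*\to N_Sx^*$. The average of $U_j(S)$ over $S$ is $U_j([m])$, and $-U_1([m])x^*=(\bar w_T,0)$. Therefore $\Delta_T=\Delta'+\Delta''$ on $\Omega$, where
$$(\Delta',0)=\sum_{j=2}^k(-1)^jU_j([m])x^*,\qquad(\Delta'',0)=\binom mk^{-1}\sum_S(N_S-N_S^0)x^*.$$
By Step 1 and Lemma 3(a), the last coordinates do vanish, and $\Delta''\in\mathcal V$.

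**Step 4: Bounding $\Delta'$.** We have $U_j([m])=\binom mj^{-1}\sum_{|E|=j}U_j(E)$. The vectors $U_{|E|}(E)x^*$ for different sets $E$ are uncorrelated. Indeed, some index belongs to only one of the two sets, and the corresponding centered factor appears linearly.

By (16), each ordered product in $U_j(E)x^*$ equals $-(\hat X_{i_1}\cdots\hat X_{i_{j-1}}\hat w_{i_j},0)$. Its first block has second-moment matrix $n^{-j}\mathcal K^{j-1}(\Gamma)$. We use Jensen's inequality in each direction, followed by $n\ge\lambda$ and $\binom mj\ge\binom m2\ge m^2/3$. This gives
$$\mathbb E[\Delta'\Delta'^\top]\preceq\sum_{j=2}^k\binom mj^{-1}n^{-j}\mathcal K^{j-1}(\Gamma)\preceq\frac{3\lambda}{m^2n^2}\sum_{j\ge2}\lambda^{-(j-1)}\mathcal K^{j-1}(\Gamma)\preceq\frac{3\lambda}{T^2}\Gamma_\lambda .$$

**Step 5: Bounding $\Delta''$.** Since $\|x^*\|^2=d/\lambda\le D/\lambda$, Lemma 3(a) and (15) give
$$\mathbb E\big[\|\Delta''\|_Q^2\mathbf 1_\Omega\big]\le\frac{4D^5\,\mathbb Eu^2}\lambda\le\frac{4D^6\varepsilon^{2k+2}}\lambda\le\frac{4\varepsilon^4}{D^{10}\lambda}=\frac{16m^2}{D^{10}}\cdot\frac\lambda{T^2}\le\frac\lambda{T^2}.$$
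By (17), $\mathbb E[\Delta''\Delta''^\top\mathbf 1_\Omega]\preceq\lambda\Gamma_\lambda/T^2$. The claim (10) now follows from $\Delta_T\Delta_T^\top\preceq2\Delta'\Delta'^\top+2\Delta''\Delta''^\top$ on $\Omega$. ∎

### 5.3 Proof of Lemma 3

**An exchange identity.** For any family $N$ and any vectors $y,(x_S)$, with residuals $r_W$ as in (7),
$$x_{S_0}+\sum\alpha\,N_Sr_W=N_{S_0}y+\sum\alpha\,L_W(N)x_S.\tag{19}$$
To see this, note that (6) gives $\sum\alpha\,N_Sy=N_{S_0}y$ and $\sum\alpha\,x_S=x_{S_0}$. Both sides of (19) therefore equal
$$x_{S_0}+N_{S_0}y-\frac1{k+1}\sum_{(S,i,S')}\alpha(S_0,S\cup\{i\}\cup S')\,N_SB_ix_{S'},$$
where the sum runs over pairwise disjoint $S$, $\{i\}$ and $S'$.

**Proof of (a).** Define a map on families by
$$\Phi(N)_{S_0}=N_{S_0}+\sum\alpha\,N_SR_W(N).$$
Taking $x_S=N_S'y$ in (19) gives
$$N'_{S_0}+\sum\alpha\,N_SR_W(N')=N_{S_0}+\sum\alpha\,L_W(N)N_S'.$$
Call this common value $\Psi(N,N')_{S_0}$, so that $\Phi(N)=\Psi(N,N)$. Evaluate $\Psi(N,N)-\Psi(N,N')$ with the right-hand expression, and $\Psi(N,N')-\Psi(N',N')$ with the left-hand one. Adding the results,
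$$\Phi(N)_{S_0}-\Phi(N')_{S_0}=\sum\alpha\,\big[L_W(N)(N_S-N_S')+(N_S-N_S')R_W(N')\big].\tag{20}$$

On the closed ball $\|N-N^0\|\le2D^2u$, equations (13) and (14) imply
$$\max\{\|R_W(N)\|,\|L_W(N)\|\}\le u+2D^3u\le D^{-3}.\tag{21}$$
Since $|\alpha|\le1$ and $|\mathcal P|\le D$, identity (20) shows that $\Phi$ has Lipschitz constant at most $2D^{-2}\le1/2$ on this ball. Also $\|\Phi(N^0)-N^0\|\le D^2u$, so $\Phi$ maps the ball into itself. Its iterates from $N^0$ therefore converge to a fixed point $N$ in the ball.

Let $\mathcal A$ be the span of the nonempty products of the $Y_i$. If a family $N'$ has $N'_S-I\in\mathcal A$ for all $S$, then $R_W(N')\in\mathcal A$, and so $\Phi(N')_S-I\in\mathcal A$. The family $N^0$ has this property and $\mathcal A$ is closed. Thus $N_S-N_S^0\in\mathcal A$.

**Proof of (b).** Let $a_\ell$ and $b_\ell$ be the smallest constants such that, for all $S$, $y$ and $z$,
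$$J_S^\ell(y,N_Sy)\le a_\ell\|y\|^2,\qquad\|z-N_Sy\|^2\le b_\ell\,J_S^\ell(y,z).\tag{22}$$
Since $\|N\|\le2D$, we have $a_0\le5D^2\kappa_+$ and $b_0\le5D^2/\kappa_-$.

To bound $a_{\ell+1}$, choose $x_S=N_Sy$, so that $r_W=R_W(N)y$, and choose $x_{S,W}=N_Sr_W$. The left side of (8b) is then $\Phi(N)_{S_0}y=N_{S_0}y$. By (21), the cost of this choice is at most $a_\ell(D+D^4\cdot D\cdot D^{-6})\|y\|^2$. Hence $a_{\ell+1}\le2Da_\ell$.

To bound $b_{\ell+1}$, take any vectors satisfying (8b), and define the defects
$$f_S=x_S-N_Sy,\qquad f_{S,W}=x_{S,W}-N_Sr_W .$$
The fixed-point equation $\Psi(N,N)=N$ says that $\sum\alpha\,L_W(N)N_S=0$. Combining it with (8b) and (19) gives
$$z-N_{S_0}y=\sum\alpha\,L_W(N)f_S+\sum\alpha\,f_{S,W}.$$
By (21) and the Cauchy-Schwarz inequality,
$$\|z-N_{S_0}y\|^2\le2D^{-4}\sum_S\|f_S\|^2+2D\sum_{\mathcal P}\|f_{S,W}\|^2 .$$
By (22), the right side is at most $2D^{-3}b_\ell$ times the objective in (8a). Minimizing that objective gives $b_{\ell+1}\le2D^{-3}b_\ell$.

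Thus $a_\ell b_\ell\le a_0b_0(2/D)^{2\ell}$. Finally, the definition of $M_S^\ell$ and (22) give
$$\|M_S^\ell y-N_Sy\|^2\le b_\ell J_S^\ell(y,M_S^\ell y)\le b_\ell J_S^\ell(y,N_Sy)\le a_\ell b_\ell\|y\|^2,$$
which proves (b). ∎

### 5.4 Proof of Theorem 2

Put $h_t=\theta_t-\theta^*$ and $u_0=h_0$, and let $u_s=w_s-X_sh_{s-1}$ for $s\ge1$. Then $A_s\theta_{s-1}-b_s=\bar A(h_{s-1}-u_s)$. Induction in (12) shows that
$$h_t=\sum_{s=0}^tC_{t,s}u_s\qquad\text{for deterministic matrices with}\quad\sum_{s=0}^tC_{t,s}=I.$$
The $u_s$ form a centered martingale difference sequence, so $\mathbb Eh_t=0$. Since $h_{s-1}$ is also independent of $(X_s,w_s)$, the covariances of the $u_s$ are $\Sigma_0=\Lambda_0$ and $\Sigma_s=\Gamma+\mathcal K(\Lambda_{s-1})\succ0$.

The Gauss-Markov theorem gives, for every $t\le T$,
$$\Lambda_t\succeq\Big(\sum_{s=0}^t\Sigma_s^{-1}\Big)^{-1}\succeq\Big(\sum_{s=0}^T\Sigma_s^{-1}\Big)^{-1}=:\Pi .$$
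Consequently $\Sigma_s\succeq\Gamma+\mathcal K(\Pi)$ for $s\ge1$, and $\Lambda_0\succeq2\Lambda_T\succeq2\Pi$. Substituting these bounds into the definition of $\Pi$ yields
$$\Pi^{-1}\preceq\tfrac12\Pi^{-1}+T\big(\Gamma+\mathcal K(\Pi)\big)^{-1},\qquad\text{that is,}\qquad2T\,\Pi\succeq\Gamma+\mathcal K(\Pi).$$
As $\Gamma\succ0$, we have $\mathcal K(\Pi)\preceq\lambda'\Pi$ for some $\lambda'<2T$. The map $\mathcal K$ preserves order and $\Pi\succ0$, so $\rho\le\lambda'<2T$. Iterating the last display gives $2T\,\Pi\succeq\Gamma_{2T}$, and $\Lambda_T\succeq\Pi$ completes the proof. ∎

### 5.5 Proof of Theorem 3

Here $\mathcal K(I)=\mathcal K^*(I)\preceq(\lambda/2)I$ and $\Gamma\preceq(\lambda/2)I$, which gives the bounds on $\rho$ and $\Gamma_\lambda$. The sample mean of the diagonal is sufficient and has law $\mathcal N(a,\tau^2I)$, where $\tau^2=\lambda/(2T)$.

**Two priors.** Let $q=\lceil\log d/(4\log8)\rceil$. Let $\nu_0$ and $\nu_1$ be the laws of $1+i/q$ when $i\sim\operatorname{Bin}(q,1/2)$ is conditioned to be even and odd, respectively. Then
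$$\nu_0-\nu_1=2^{1-q}\sum_{i=0}^q(-1)^i\binom qi\delta_{1+i/q}$$
annihilates polynomials of degree less than $q$. On the other hand,
$$\int\frac{(\nu_0-\nu_1)(da)}a=2^{1-q}q\int_0^1x^{q-1}(1-x)^q\,dx=2^{1-q}\binom{2q}q^{-1}\ge8^{-q}\ge\frac{d^{-1/4}}8.$$
Under the product priors $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$, the means of $v^\top\theta^*=d^{-1/2}\sum_j1/a_j$ therefore differ by some $\zeta\ge d^{1/4}/8$. The variances are at most $1/16$. Under either prior, the functional is within $\zeta/4$ of its mean except with probability at most $\zeta^{-2}\le1/8$.

**Indistinguishability.** Expand the densities of the mixtures $\nu_i*\mathcal N(0,\tau^2)$, relative to $\mathcal N(3/2,\tau^2)$, in Hermite polynomials. The squared $L^2$-norm of their difference is $\sum_j\omega_j^2/(\tau^{2j}j!)$, where $\omega_j=\int(a-3/2)^j\,d(\nu_0-\nu_1)$. We have $\omega_j=0$ for $j<q$, and $|\omega_j|\le2^{1-j}$ for all $j$.

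Let $x=1/(4\tau^2)=T/(2\lambda)$. For small enough $c$, the hypothesis on $T$ gives $ex/q\le8^{-10}$. The total variation distance between the two mixtures then satisfies
$$\mathrm{TV}^2\le\sum_{j\ge q}\frac{x^j}{j!}\le\Big(\frac{ex}q\Big)^q\le8^{-10q}.$$
Since $d\le8^{4q}$, the distance between the $d$-fold products is at most $d\cdot8^{-5q}\le1/8$.

Suppose that an estimator violated the claim. Choosing the prior whose mean is nearer to the estimate would give a test with each error probability below $3/8$. But the two error probabilities must sum to at least $7/8$, a contradiction. ∎

## 6 Discussion

The sample size at which the Polyak-Ruppert covariance becomes attainable is controlled by the spectral radius of the correction operator, and the threshold $\rho\log d$ is sharp. Stability and operator-norm concentration are requirements of particular algorithms. The estimation problem itself needs neither.

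The results have some limits. Optimality over all estimators is proved in the worst case, while optimality on every instance is proved against linear SA schemes. The estimator is a theoretical construction: our value of $c_0$ is very large, and so is the degree of the polynomial cost per step. It remains open whether a streaming method with nearly linear memory can reach the same threshold, and whether the product $\log d\cdot\log(1/\delta)$ in Corollary 1 can be replaced by a sum.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** For (a), every $\Lambda\succeq0$ satisfies $\mathcal K^j(\Lambda)\succeq0$ and $\operatorname{tr}(Q\mathcal K^j(\Lambda))\le\lambda_0^j\operatorname{tr}(Q\Lambda)$. Positive semidefinite matrices span the symmetric matrices, so $\rho\le\lambda_0$. Summing the series (3) gives the trace bound.

For (b), take $Q=\sum_{j\ge0}\lambda^{-j}(\mathcal K^*)^j(H)$. Then $Q\succeq H$ and $\mathcal K^*(Q)=\lambda(Q-H)$. The trace identity follows because $\mathcal K^*$ is the adjoint of $\mathcal K$. ∎

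**Lemma 2.** Since $m=3k+1$, the complement of $V$ has size $k$. Moreover, $S\subset V$ exactly when $S$ is disjoint from that complement. The matrix $(\mathbf 1\{S\subset V\})$ is thus the adjacency matrix of the Kneser graph on $k$-subsets of $[m]$.

This symmetric matrix has eigenvalues $(-1)^j\binom{m-k-j}{k-j}$ for $0\le j\le k$ [9, Section 9.4]. They are nonzero integers, so the inverse exists and has spectral norm at most one. The numbers $\alpha(S_0,V)$ are its entries. ∎

## Appendix B: Proofs for the applications

**Corollary 2.** Condition (4) gives $\mathcal K^*(Q)\preceq\lambda_0Q$ both for $Q=I$ and for $Q=\bar A^\top\bar A$. Apply Theorem 1 with $\lambda=2\lambda_0$, followed by Lemma 1(a). For both choices of $Q$,
$$\mathbb E[\|\Delta_T\|_Q^2\mathbf 1_\Omega]\le32\lambda_0\operatorname{tr}(Q\Gamma)/T^2.$$
Minkowski's inequality completes the proof. ∎

**Corollary 3.** Let $a_j^\top$ be row $j$ of $\bar A^{-1}A_t$. For $\Lambda\succeq0$,
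$$\mathcal K(\Lambda)_{jj}\le\mathbb E[a_j^\top\Lambda a_j]\le\mathbb E\|a_j\|_1^2\,\max_i\Lambda_{ii}\le\kappa^2\max_i\Lambda_{ii}.$$
Hence $\rho\le\kappa^2$, and the diagonal entries of $\Gamma_{2\kappa^2}$ are at most $2\max_j\Gamma_{jj}$. Jensen's inequality gives $\kappa\ge1$. Apply Corollary 1 to each coordinate with $\lambda=2\kappa^2$, and take a union bound. ∎

**Corollary 4.** Define the nonnegative matrix $\mathsf V$ by $\mathsf V_{sx}=\gamma^2\operatorname{var}(G_{s_t^+,x})$. By independence across states, the range of $\mathcal K$ consists of matrices of the form $G\operatorname{diag}(a)G^\top$, and
$$\mathcal K\big(G\operatorname{diag}(a)G^\top\big)=G\operatorname{diag}(\mathsf Va)G^\top,\qquad\Gamma=G\operatorname{diag}(\sigma^2)G^\top.$$
In particular, $\rho$ is the spectral radius of $\mathsf V$.

We bound $\mathsf V$ by a total-variance argument, as in [4]. Fix a state $x$ and let $f=Ge_x$, so that $\gamma Pf=f-e_x$. With squares and inequalities taken entrywise,
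$$\mathsf Ve_x=\gamma^2P(f^2)-(f-e_x)^2\le-(I-\gamma P)(f^2)+2G_{xx}e_x.$$
Multiplying by the nonnegative matrix $G$ gives $G\mathsf V\le2g_*G$. Since $\mathbf 1^\top G$ has positive entries, it follows that $\rho\le2g_*$.

The strong Markov property gives $G_{sx}\le G_{xx}\le g_*$. Therefore
$$\mathcal K^j(\Gamma)_{ss}=\sum_xG_{sx}^2(\mathsf V^j\sigma^2)_x\le g_*(2g_*)^j(G\sigma^2)_s.$$
For $\lambda\ge4g_*$, this yields $(\Gamma_\lambda)_{ss}\le\Gamma_{ss}+4g_*^2(G\sigma^2)_s/\lambda$. Apply Corollary 1 to each coordinate with $\lambda=T/(c_1\iota^2)$, and take a union bound. ∎

**Corollary 5.** Solving the mean system in (5) gives $\bar A^{-1}(f,h)=(x',\,h+\pi x')$, where $x'=(f-\pi^\top h)/\mu^2$. Hence
$$X_t(x,y)=(x',\,-g_tx+\pi x')\qquad\text{with}\qquad x'=g_t^\top(y+\pi x)/\mu^2.$$
Use the norm $\|(x,y)\|_Q^2=\sqrt q\,\mu^2x^2+\|y\|_2^2$. Then $\mathbb E(x')^2\le2\|(x,y)\|_Q^2/\mu^4$, and
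$$\mathbb E\|X_t(x,y)\|_Q^2\le(\sqrt q+2)\mu^2\,\mathbb E(x')^2+2qx^2\le\frac{8\sqrt q}{\mu^2}\|(x,y)\|_Q^2.$$
Lemma 1(a) gives the bound on $\rho$.

Next, $w_t=\bar A^{-1}(0,\beta g_t-g_t')$. Thus $\Gamma_{11}=(1+\beta^2)/\mu^2$ and $\operatorname{tr}(Q\Gamma)=(1+\beta^2)(\sqrt q+q-1)\le2(1+\beta^2)q$. For $\lambda=16\sqrt q/\mu^2$, Lemma 1(a) then gives $(\Gamma_\lambda)_{11}\le4(1+\beta^2)\sqrt q/\mu^2$. By (10), the mean-squared error on $\Omega$ is at most $2\Gamma_{11}/T+16\lambda(\Gamma_\lambda)_{11}/T^2$, which is the stated bound. ∎
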